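# Analyzing Node-Weighted Ranking on General Graphs by Counting Blocked Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chan, Chen and Wu that weighted Ranking, with their adjustment function, has performance ratio at least 0.501512 for node-weighted oblivious matching on general graphs. The proof yields 0.502 for the same algorithm and needs neither a linear program nor a computer.

The main step is a counting lemma about a single permutation. Say that a prefix of the permutation *blocks* a node if, after the node is deleted, all its neighbors are matched to nodes of the prefix. We show that a prefix containing $k$ matched nodes blocks at most $3k/2$ nodes of the optimal matching.

The same lemma gives ratio $211/405>0.5209$ for arbitrary node weights with a different adjustment function, and ratio above 0.5318 for unweighted Ranking.

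**Key Words and Phrases:** oblivious matching, node weights, Ranking, general graphs

## 1 INTRODUCTION

We revisit the analysis of weighted Ranking by Chan, Chen and Wu (2018), who first showed that the ratio 0.5 can be beaten for oblivious matching on general graphs with node weights. The problem and the algorithm are as follows.

**Oblivious Matching Problem.** The input is a simple undirected graph $G=(V,E)$ with a weight $w_u\ge0$ on each node. An algorithm sees the nodes and the weights, but not the edges, and must fix an order on all pairs of nodes. The pairs are probed in that order. A pair joins the matching if it is an edge and both its nodes are still unmatched. The weight of a matching is the total weight of the nodes it covers. The *performance ratio* is the expected weight of the matching found, divided by the maximum weight of a matching in $G$.

**Weighted Ranking Algorithm.** An *adjustment function* is a non-increasing, right-continuous function $\varphi:[0,1]\to[0,1]$ with $\varphi(1)=0$. Each node $u$ draws an independent *rank* $\sigma(u)$ and receives the *adjusted weight* $a_u:=\varphi(\sigma(u))\,w_u$. The nodes are sorted by non-increasing adjusted weight, with ties broken by a fixed order on $V$. Pairs are probed lexicographically in this permutation, first by their earlier node and then by their later node.

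Ranks are uniform on $[0,1]$ under *continuous sampling*, and uniform on $\{\frac1m,\frac2m,\dots,1\}$ under *finite sampling*. *Unweighted Ranking* is the version for unit weights that uses a uniformly random permutation.

### 1.1 Background of the Problem

*Uniform Weight.* Ranking goes back to the work of Karp et al. (1990) on online bipartite matching. On general graphs, Aronson et al. (1995) first exceeded 0.5, using a different algorithm. For Ranking, Chan et al. (2014) obtained 0.523 and Chan et al. (2018) obtained 0.526823, both through continuous linear programming (LP). Factor-revealing LPs have since given 0.5469 (Derakhshan et al. 2026a) and 0.560 (Derakhshan and Yu 2026). Derakhshan et al. (2026b) found a short combinatorial proof of ratio 0.505, for the unweighted case only.

*General Weights.* Aggarwal et al. (2011) introduced adjusted weights for online bipartite matching, and Devanur et al. (2013) gave a randomized primal-dual analysis of that algorithm. For general graphs, Chan et al. (2018) used
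$$\varphi_0(t):=1-\frac{e^{17t}-1}{e^{17}-1}.$$
They obtained 0.501505 for finite sampling with $m=10{,}000$, and 0.501512 for continuous sampling. Their proof relates different rank assignments through a five-case analysis, forms an LP, and bounds its limit using a duality theory for continuous LP and a numerically computed dual solution.

Tang et al. (2020) beat 0.5 even for edge weights, with a different algorithm and a slightly smaller ratio. We know of no earlier improvement or simplification of the node-weighted result.

### 1.2 Our Contribution and Results

Two obstacles, both identified by Chan et al. (2018), shape the proof. Write $u^*$ for the partner of $u$ in an optimal matching.

- *What goes wrong on general graphs?* Inserting $u$ into the graph can leave $u^*$ with a worse partner, or with none. We bound the number of nodes $u$ that do this by pairing each of them with a distinct matched node that does not.
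- *What goes wrong with weights?* A heavy node must not be charged to a light one. We therefore count separately inside each prefix of the permutation. Integrating over the prefixes turns the counts into inequalities between weights.

**Counting in One Permutation.** The counting lemma (Lemma 3.2) involves no weights and no randomness, and its proof is one injection. It reduces the weighted ratio to an inequality in one variable, which we check by hand. This replaces the case analysis, the LPs, the duality theory and the passage to the limit. The following theorems imply Theorems 1.1, 1.2 and 1.3 of Chan et al. (2018), respectively.

**Theorem 1.1 (Finite Sampling).** *For every $m\ge1$, weighted Ranking with finite sampling and adjustment function $\varphi_0$ has performance ratio at least $0.502-\frac1m$. For $m=10{,}000$, this is $0.5019$.*

**Theorem 1.2 (Continuous Sampling).** *Weighted Ranking with continuous sampling has performance ratio at least*

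*(a) $0.502$ with adjustment function $\varphi_0$;*

*(b) $\frac{211}{405}>0.5209$ with adjustment function $\varphi_1(t):=1-\left(\frac{2}{3-t}\right)^5$.*

**Theorem 1.3 (Uniform Weight).** *Unweighted Ranking has performance ratio at least $\frac23-\frac{2}{9\sqrt e}>0.5318$.*

Theorem 1.3 is weaker than the recent bounds from factor-revealing LPs. We include it because it takes only a few more lines.

**Relation to Earlier Techniques.** The closest earlier argument is the proof of the *boundary constraint* for unweighted Ranking in Chan et al. (2014, Section 3.3). That constraint is essentially Lemma 3.2(b) with the whole node set as the prefix, averaged over a uniform permutation. The constant $3/2$, the map $q$ used below (their rule R(6)), and the idea behind its injectivity all appear there. Property 2 in our proof is a prefix analogue of the "two unmatched neighbors" lemma of Chan et al. (2018). Our contribution is the observation that the count holds for every prefix of every fixed permutation, and that in this form it handles weights.

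Lemma 3.2(a) is the standard argument behind the *evolving constraints* of those papers. Marginal ranks and the node-by-node accounting in Section 4 follow Aggarwal et al. (2011) and Devanur et al. (2013). The *victims* of Huang et al. (2020) and the *backups* of Derakhshan et al. (2026a) are related ways of dealing with the first obstacle. We prove everything that we use.

## 2 PRELIMINARIES

Fix a maximum weight matching, which we may assume has positive weight. Let OPT be the set of nodes it covers, and let $u^*$ be the partner of $u\in\mathrm{OPT}$ in it.

In this section and the next, the permutation of $V$ is fixed and arbitrary. We write $u\prec v$, and say that $u$ is *ahead of* $v$, if $u$ comes first. Let $M$ be the matching that Ranking produces on $G$. Let $M_u$ be the one it produces on $G-u$, with the other nodes in the same order. Thus $M_u$ does not depend on the position of $u$. Unless we name another matching, "matched" refers to $M$.

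Of two adjacent edges $\{z,v\}$ and $\{z,v'\}$, the first is probed earlier exactly when $v\prec v'$. This gives the following fact, which applies both to $M$ in $G$ and to $M_u$ in $G-u$.

**Fact 2.1 (Rejected Edges).** *An edge $\{v,z\}$ outside the matching shares a node with an earlier edge of the matching. That is, $v$ has a partner ahead of $z$, or $z$ has a partner ahead of $v$.*

The next lemma is well known (see Chan et al. 2018, Lemma 3.5). We include a short proof.

**Lemma 2.2 (Alternating Path).** *If $u$ is unmatched, then $M=M_u$. Otherwise, the symmetric difference $M\oplus M_u$ is an alternating path $u=u_0,u_1,\dots,u_\ell$ that begins with an edge of $M$, and $u_i\prec u_{i+2}$ for $0\le i\le \ell-2$.*

*Proof.* Deleting rejected edges does not affect the run, which proves the first statement.

Suppose $u$ is covered by $e_0\in M$. Any other edge of $M\oplus M_u$ lies in both graphs and is rejected in exactly one of the two runs. By Fact 2.1, it is adjacent to an earlier edge accepted in that run, and this edge also lies in $M\oplus M_u$. So from any edge of $M\oplus M_u$, we can step to earlier and earlier adjacent edges until we reach $e_0$.

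In $M\oplus M_u$, all degrees are at most two and $u$ has degree one. Hence $M\oplus M_u$ is a single path starting at $u$, and its edges are probed in path order. Comparing the two edges at $u_{i+1}$ gives $u_i\prec u_{i+2}$. □

**Corollary 2.3 (When a Node is Unmatched).** *A node $u$ is unmatched if and only if every neighbor of $u$ has an $M_u$-partner ahead of $u$.*

*Proof.* If $u$ is unmatched, apply Fact 2.1 to $M$ and use $M=M_u$. If $u$ is matched, then its neighbor $u_1$ either has no $M_u$-partner or has the $M_u$-partner $u_2\succ u$. □

## 3 COUNTING BLOCKED NODES

Fix a prefix $S$ of the permutation, and let $k$ be the number of matched nodes in $S$. Let $P$ be the set of nodes whose $M$-partner lies in $S$, so that $|P|=k$. Likewise, let $P_u$ be the set of nodes whose $M_u$-partner lies in $S$.

**Definition 3.1 (Blocked Node).** A node $u$ is *blocked* by $S$ if all its neighbors lie in $P_u$.

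**Lemma 3.2 (Few Nodes are Blocked).**

*(a) At most $k$ nodes of OPT are both blocked and unmatched.*

*(b) At most $\frac32k$ nodes of OPT are blocked.*

To prove this, we first compare $P_u$ with $P$.

**Lemma 3.3 (At Most One Node Drops Out).** *If $P_u\setminus P$ is non-empty, then it consists of one node, and $u\in P$.*

*Proof.* A node of $P_u\setminus P$ is a node $u_i$, with $i\ge1$, on the path of Lemma 2.2. If $i$ were odd, then its $M$-partner $u_{i-1}$ would be ahead of its $M_u$-partner $u_{i+1}\in S$, giving $u_i\in P$. So $i$ is even. Its $M_u$-partner $u_{i-1}$ lies in $S$, while its $M$-partner $u_{i+1}$ lies outside $S$ or does not exist.

Since $u_1\prec u_3\prec\cdots$, the node $u_{i-1}$ is the last member of this sequence in $S$. This determines $i$. It also shows that $u_1\in S$, that is, $u\in P$. □

*Proof of Lemma 3.2.* Let $D$ be the set of blocked nodes $u\in\mathrm{OPT}$ with $u^*\notin P$. Since $u\mapsto u^*$ is injective and $|P|=k$, at most $k$ blocked nodes of OPT lie outside $D$.

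For $u\in D$, the neighbor $u^*$ lies in $P_u\setminus P$. Lemma 3.3 gives
$$P_u\setminus P=\{u^*\}\qquad\text{and}\qquad u\in P. \tag{1}$$
In particular, every node of $D$ is matched, which proves (a). Also $D\subseteq S$, because a blocked node outside $S$ is unmatched by Corollary 2.3.

For $u\in D$, let $q(u)$ be the $M_u$-partner of $u^*$. Then $q(u)\in S$ and $q(u)\ne u$. We check three properties.

1. *The node $q(u)$ is matched.* Since $u^*\notin P$, the edge $\{q(u),u^*\}$ is not in $M$, and $u^*$ has no $M$-partner ahead of $q(u)$. By Fact 2.1, $q(u)$ has an $M$-partner.

2. *The node $q(u)$ is not in $D$.* All neighbors of a node $v\in D$ lie in $P_v$, so by (1) its only neighbor outside $P$ is $v^*$. Now $q(u)$ has the neighbor $u^*\notin P$. Thus $q(u)\in D$ would force $q(u)^*=u^*$, contradicting $q(u)\neq u$.

3. *The map $q$ is injective.* Suppose $q(u)=q(v)=z$ with $v^*\prec u^*$. Since $v^*\notin P$, (1) gives $v^*\ne u$ and $v^*\notin P_u$. So $\{z,v^*\}$ is an edge of $G-u$ outside $M_u$. In $M_u$, the node $v^*$ has no partner ahead of $z$, and the partner $u^*$ of $z$ is behind $v^*$. This contradicts Fact 2.1.

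Hence $D$ and $q(D)$ are disjoint sets of equal size, both consisting of matched nodes of $S$. Therefore $|D|\le k/2$, which proves (b). □

*Remark.* The constant $3/2$ is tight. Take a triangle on $v,u,u^*$ with a pendant edge $\{v,v^*\}$, the order $v\prec u\prec u^*\prec v^*$, and $S=V$. Then $k=2$, and $u,u^*,v^*$ are all blocked.

## 4 BOUNDING THE RATIO FOR THE WEIGHTED CASE

We now let the permutation come from continuous sampling with an adjustment function $\varphi$. Finite sampling will be a special case.

### 4.1 From Prefixes to Adjusted Weights

Fix the ranks of all nodes other than $u$. The *marginal rank* $\theta_u$ is the infimum of the ranks at which $u$ would be unmatched, or $1$ if there is no such rank. Increasing $\sigma(u)$ can only move $u$ backwards and leaves $M_u$ unchanged. So by Corollary 2.3, $u$ is matched when $\sigma(u)<\theta_u$ and unmatched when $\sigma(u)>\theta_u$.

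Put $\tau_u:=\varphi(\theta_u)\,w_u$. Neither $\theta_u$ nor $\tau_u$ depends on $\sigma(u)$.

**Lemma 4.1 (Counting Above a Level).** *Fix all ranks and a number $s\ge0$. Let $k(s)$ be the number of matched nodes $v$ with $a_v>s$. Then*
$$\bigl|\{u\in\mathrm{OPT}: u\text{ is unmatched and }\tau_u>s\}\bigr|\le k(s), \tag{2}$$
$$\bigl|\{u\in\mathrm{OPT}:\tau_u>s\}\bigr|\le\tfrac32\,k(s). \tag{3}$$

*Proof.* By Lemma 3.2, it is enough to show that the prefix $S=\{v:a_v>s\}$ blocks every node $u$ with $\tau_u>s$.

For such a node, $\theta_u<1$ because $\varphi(1)=0$. By right-continuity, there is $t>\theta_u$ with $\varphi(t)w_u>s$. At rank $t$, the node $u$ would be unmatched. By Corollary 2.3, each neighbor of $u$ has an $M_u$-partner of adjusted weight at least $\varphi(t)w_u>s$. □

**Lemma 4.2 (Reduction to One Variable).** *Let $\alpha,\beta\ge0$ satisfy $c:=\alpha+\frac32\beta\le1$. Then the performance ratio is at least $\inf_{t\in[0,1]}g(t)$, where*
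$$g(t):=t-c\int_0^t\varphi(y)\,dy+\bigl(\alpha(1-t)+\beta\bigr)\varphi(t).$$

*Proof.* Add $\alpha$ times (2) to $\beta$ times (3), and integrate over $s\in[0,\infty)$. This gives
$$\alpha\sum_{\substack{u\in\mathrm{OPT}\\ \text{unmatched}}}\tau_u+\beta\sum_{u\in\mathrm{OPT}}\tau_u\ \le\ c\sum_{v\text{ matched}}a_v .$$
Split the weight of each matched node $v$ as $(w_v-ca_v)+ca_v$. The first part is non-negative, so we may discard it when $v\notin\mathrm{OPT}$. Hence the weight of $M$ is at least
$$\sum_{u\in\mathrm{OPT}}\Bigl((w_u-ca_u)\,\mathbf 1[u\text{ matched}]+\alpha\tau_u\,\mathbf 1[u\text{ unmatched}]+\beta\tau_u\Bigr).$$
Conditioned on the ranks of the other nodes, the term of $u$ has expectation
$$w_u\left(\int_0^{\theta_u}\bigl(1-c\varphi(y)\bigr)dy+\alpha(1-\theta_u)\varphi(\theta_u)+\beta\varphi(\theta_u)\right)=w_u\,g(\theta_u).$$
Taking expectations and summing over $u\in\mathrm{OPT}$ proves the lemma. □

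### 4.2 Evaluating the Bound

*Proof of Theorem 1.2.* (a) Take $\alpha=0.462$ and $\beta=0.04$, so that $c=0.522$. Write
$$x:=1-t,\qquad \varepsilon:=\frac1{e^{17}-1}<10^{-7},\qquad d(t):=1-\varphi_0(t)=\varepsilon(e^{17t}-1).$$
Then $d(t)\le e^{-17x}$ and $\int_0^t d(y)\,dy=d(t)/17-\varepsilon t$. Substituting, we get
$$
\begin{aligned}
g(t)&=0.502+(0.016-0.522\,\varepsilon)\,t-\Bigl(0.462\,x+0.04-\tfrac{0.522}{17}\Bigr)d(t)\\
&\ge0.502+0.0155\,\bigl(t-(30x+0.6)\,d(t)\bigr),
\end{aligned}
$$
where we used $0.04-\frac{0.522}{17}<0.0093$. It remains to show that $(30x+0.6)\,d(t)\le t$.

- If $t\le\frac12$, then convexity of $d$ and $d(0)=0$ give $d(t)\le2t\,d(\frac12)\le 2te^{-8.5}\le t/1000$. This suffices, since $30x+0.6<31$.
- If $t\ge\frac12$, we use the tangent to $e^z$ at $z=\ln2$, which gives $e^z\ge2z+0.6$. With $z=15x$ and $x\le\frac12$, we obtain $(30x+0.6)\,d(t)\le e^{15x}e^{-17x}=e^{-2x}\le1-x=t$.

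(b) Take $\alpha=\frac15$ and $\beta=\frac25$, so that $c=\frac45$. Then
$$g'(t)=1-\varphi_1(t)+\frac{3-t}{5}\,\varphi_1'(t)=0.$$
So $g$ is constant, with value $g(0)=\frac35\left(1-\frac{32}{243}\right)=\frac{211}{405}$. □

*Proof of Theorem 1.1.* Let $t^+:=\min\{1,(\lfloor mt\rfloor+1)/m\}$. If $t$ is uniform on $[0,1]$, then $t^+$ is uniform on $\{\frac1m,\dots,1\}$. So finite sampling with $\varphi_0$ is the same as continuous sampling with the adjustment function $\hat\varphi(t):=\varphi_0(t^+)$.

Let $g$ and $\hat g$ be the functions of Lemma 4.2 for $\varphi_0$ and $\hat\varphi$, with $\alpha=0.462$ and $\beta=0.04$. We have $t^+-\frac1m\le t\le t^+$ and $\int_0^t\hat\varphi\le\int_0^{t^+}\varphi_0$. Comparing term by term gives $\hat g(t)\ge g(t^+)-\frac1m\ge0.502-\frac1m$. □

## 5 BOUNDING THE RATIO FOR THE UNWEIGHTED CASE

With unit weights, a level $s$ corresponds to the same rank for every node. We can therefore use (2) for the early ranks and (3) for the late ones.

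*Proof of Theorem 1.3.* Take unit weights and $\varphi(t)=1-t$, so that the permutation is uniformly random. Let $N:=|\mathrm{OPT}|$, and define
$$x(t):=\frac1N\sum_{v\in V}\Pr[\theta_v\ge t],\qquad X(t):=\int_0^tx(y)\,dy=\frac1N\sum_{v\in V}\mathbb E[\min\{\theta_v,t\}].$$
The performance ratio is $X(1)$. At level $s=1-t$, the condition $a_v>s$ means $\sigma(v)<t$, and $\tau_u>s$ means $\theta_u<t$. In particular, $\mathbb E[k(1-t)]=N\,X(t)$.

Given the other ranks, a node $u\in\mathrm{OPT}$ is counted on the left of (2) with probability
$$(1-\theta_u)\,\mathbf 1[\theta_u<t]=1-\min\{\theta_u,t\}-(1-t)\,\mathbf 1[\theta_u\ge t].$$
It is counted on the left of (3) with probability $1-\mathbf 1[\theta_u\ge t]$. Take expectations in (2) and (3), and extend the subtracted sums from OPT to $V$. This gives
$$(1-t)\,x(t)+2X(t)\ge1\qquad\text{and}\qquad x(t)+\tfrac32X(t)\ge1 .$$

The function $X$ is Lipschitz, and $X'=x$ almost everywhere. By the first inequality, $(X(t)-\frac12)/(1-t)^2$ is non-decreasing on $[0,\frac23]$. Since $X(0)=0$, we get $X(\frac23)\ge\frac49$. By the second inequality, $(X(t)-\frac23)\,e^{3t/2}$ is non-decreasing. Hence
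$$X(1)\ \ge\ \frac23+\Bigl(\frac49-\frac23\Bigr)e^{-1/2}\ =\ \frac23-\frac{2}{9\sqrt e}.\qquad\square$$
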